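# A SPEED LIMIT FOR INERTIAL DOUBLE-PROXIMAL ALGORITHMS IN DIFFERENCE-OF-CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much inertia can accelerate double-proximal algorithms for difference-of-convex programming while their guarantees on nonconvex problems are kept. Speed is measured on the programs $\frac{1+\sigma}{2}x^2-\frac12x^2$ with $\sigma\ge\delta$, where the classical DC algorithm (DCA) has rate $1/(1+\delta)$. We first consider methods with constant coefficients, finite memory and one call to each proximal operator per iteration. If such a method stays bounded from every initial state on all coercive Kurdyka-Łojasiewicz problems, then its rate is at least $1/(2\delta+\sqrt{1+4\delta^2})$. This bound is exact for $\delta\ge1/2$. Convergent tunings of the double-inertial proximal gradient algorithm (DiPGA) approach $1/(1+2\delta)$, so the best speed-up over DCA tends to two as $\delta\to0$. We then allow unbounded memory and arbitrary time-varying coefficients fixed in advance. If the objective never exceeds the initial primal-dual value on any such problem, then $\Omega(\delta^{-1}\log\varepsilon^{-1})$ iterations are needed for $\delta\le1/10$, which is the order attained by DCA.

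**Key words:** *difference-of-convex programming, inertia, double-proximal algorithm, lower bound, non-acceleration*

**Mathematics Subject Classification:** *90C26, 90C60, 65K05*

## 1 Introduction

Difference-of-convex (DC) programming concerns the minimization of a difference of two convex functions. Its basic method is the DC algorithm (DCA) [18], whose worst-case rates are studied in [1, 17]. Banert and Boţ [4] replaced its subgradient steps by proximal steps on a primal-dual function and obtained the double-proximal gradient algorithm (DPGA).

Inertial terms are often added to such methods in order to accelerate them [10, 14, 15]. In particular, Wang, Cai, Song and Gao [21] proposed the double-inertial proximal gradient algorithm (DiPGA). They constructed a decreasing merit function, proved convergence under the Kurdyka-Łojasiewicz (KL) property, and observed better performance with larger inertial parameters. One may therefore hope that better parameters, more inertial terms or a schedule would give the square-root acceleration familiar from convex optimization.

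The lower bounds known to us do not decide this question. Those for general linear methods on quadratics [3, 20, 22] permit square-root acceleration. Goujaud, Taylor and Dieuleveut [11] proved a non-acceleration theorem by playing quadratic rates against divergence on other functions. Their work is the closest to ours in spirit, but it and its sharpening [12] concern the two-parameter heavy-ball method. Lessard and Seiler [13] allow any finite memory, but they bound the worst-case rate that can be certified over a whole class of nonlinearities. Chewi, Bubeck and Salim [8] treat all deterministic gradient-only methods, but they bound the cost of finding stationary points of hard nonconvex functions. Here we demand no rate at all on nonconvex problems, and we deduce slowness on strongly convex quadratics.

Our contributions concern a quadratic family on which DCA has rate $1/(1+\delta)$. First, consider a finite-memory method with constant coefficients and one call to each proximal operator per iteration. If it stays bounded from every state on coercive KL problems, its rate is at least $1/(2\delta+\sqrt{1+4\delta^2})$ (Theorem 4.6). Furthermore, for $\delta\le 1/10$, no choice of memory and preset time-varying coefficients improves on DCA by more than a constant factor, provided that the objective always stays below the initial primal-dual value (Theorem 4.7). Each of these two guarantees follows for DiPGA from the analysis in [21]. Finally, convergent tunings of DiPGA attain the first bound up to $O(\delta^2)$, and a filtered variant approaches it arbitrarily closely when $\delta\ge1/2$ (Theorem 5.2).

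Three ideas are borrowed. The conformal mapping argument comes from the gain-margin approach [20, 22]. Changing a function between query points is the resisting-oracle idea, used in one dimension in [8]. The dual certificate in Lemma 4.4 follows performance estimation [9, 19]. The main new step for time-varying methods is Lemma 4.5, which uses this certificate and the matrix-forest theorem to bound the zeros of the residual function.

Section 2 collects the tools, and Section 3 defines the classes of methods. Section 4 proves the lower bounds. Section 5 shows their sharpness.

## 2 Preliminaries

For a proper convex lower semicontinuous function $g$, we have $x=\operatorname{prox}_{\gamma g}(u)$ if and only if $(u-x)/\gamma\in\partial g(x)$. Hence a run of a proximal method is unchanged if we modify the functions while keeping the subgradients that the run uses.

We use the KL property as in [6, 21]. It is a local property, and it holds for proper lower semicontinuous semialgebraic functions [6].

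**Lemma 2.1** (Uniformized KL property [6]). *Let a KL function $\Phi$ equal a constant $\Phi^*$ on a compact set $\Omega$. There are $\eta>0$ and a continuous concave $\vartheta$ on $[0,\eta)$, with $\vartheta(0)=0$ and $\vartheta'>0$, such that*
$$\vartheta'(\Phi(z)-\Phi^*)\operatorname{dist}(0,\partial\Phi(z))\ge1$$
*for all $z$ near $\Omega$ with $0<\Phi(z)-\Phi^*<\eta$.*

**Lemma 2.2** (Schwarz-Pick). *If $f$ is holomorphic with $\operatorname{Re}f>0$ on $|w|<R$, then $|f'(w)|\le 2R\operatorname{Re}f(w)/(R^2-|w|^2)$.*

**Lemma 2.3** (Weyl's inequalities [5]). *Let a square matrix $B$ have eigenvalues $\xi_j$ and singular values $s_1(B)\ge s_2(B)\ge\cdots$. Then $\prod_j(1+t^2|\xi_j|^2)\le\prod_j(1+t^2s_j(B)^2)$ for real $t$. If $B_0$ is the compression of $B$ to a hyperplane, then $s_{j+2}(B)\le s_j(B_0)$.*

**Lemma 2.4** (Matrix-forest theorem [7]). *Let $\omega_{ji}\ge0$ be weights on ordered pairs of distinct vertices of a finite set, and let $\mathcal R$ be a set of roots. Form the matrix indexed by the non-roots, with off-diagonal entries $-\omega_{ji}$ and diagonal entries $\sum_{i\ne j}\omega_{ji}$, where the sum includes the roots. Its determinant is $\sum_\pi\prod_{j\notin\mathcal R}\omega_{j\pi(j)}$, summed over all maps $\pi$ from non-roots to vertices that have no cycle.*

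**Lemma 2.5** (Kalman-Yakubovich-Popov [16]). *Let $Z(w)=\zeta+wc^T(I-wA)^{-1}b$ have real data, with $A$ of spectral radius less than one. If $\operatorname{Re}Z>\ell$ on $|w|=1$, then there are $\epsilon>0$ and a positive definite quadratic form $W$ such that, for all $\xi$ and $d$,*
$$W(A\xi+bd)-W(\xi)\le(c^T\xi+\zeta d)d-\ell d^2-\epsilon(\|\xi\|^2+d^2).$$

## 3 Problem Statement

The problem of [4, 21] and its primal-dual function are
$$\min_x\ P(x):=g(x)+\varphi(x)-h(Kx),\qquad \Phi(x,y):=g(x)+\varphi(x)+h^*(y)-\langle y,Kx\rangle. \tag{3.1}$$
Here $g,h$ are proper convex lower semicontinuous functions on finite-dimensional spaces, $K$ is linear, and $\varphi$ is convex with $L_1$-Lipschitz gradient. One has $\Phi(x,y)\ge P(x)$.

For the lower bounds we take $K=I$ and $\varphi=0$. They apply to every method for (3.1) whose restriction to this case has the form below. A pair $(g,h)$ of finite convex functions on $\mathbb R^d$ is called *admissible* if $\Phi$ is a coercive KL function.

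**Definition 3.1.** A *preset method* generates from $(x_0,y_0)$ the points
$$x_n=\operatorname{prox}_{\gamma_ng}(u_n),\qquad y_n=\operatorname{prox}_{\mu_nh^*}(v_n),\qquad n\ge1.$$
Here $u_n$ is a linear combination of the $x_j,y_j$ with $j<n$, and $v_n$ is a linear combination of these and $x_n$. The real scalar coefficients and the steps $\gamma_n,\mu_n>0$ are fixed in advance. We require that a run started at a critical point of $\Phi$ stays there.

The method is *stationary* if $\gamma_n=\gamma$, $\mu_n=\mu$, and there is a state $s_n$, consisting of finitely many vectors, such that
$$u_{n+1}=a_1^Ts_n,\qquad v_{n+1}=a_2^Ts_n+a_0x_{n+1},\qquad s_{n+1}=Ms_n+a_3x_{n+1}+a_4y_{n+1}.$$
The coefficients are constant, and the standard initial state $s_0$ is linear in $(x_0,y_0)$.

**Definition 3.2.** (i) A stationary method is *stable* if $\{x_n\}$ is bounded for every admissible pair on $\mathbb R$ and every initial state, standard or not.

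(ii) A preset method is *safe* if $P(x_n)\le\Phi(x_0,y_0)$ for all $n$, all $(x_0,y_0)$ and all admissible pairs in all dimensions.

**Remark 3.3.** DiPGA is the iteration
$$\begin{aligned}
x_{n+1}&=\operatorname{prox}_{\gamma g}\big(x_n+\gamma K^*\bar y_n-\gamma\nabla\varphi(\bar x_n)+\beta_1(x_n-\bar x_{n-1})\big),&\bar x_{n+1}&=x_{n+1}+\alpha_1(x_{n+1}-\bar x_n),\\
y_{n+1}&=\operatorname{prox}_{\mu h^*}\big(y_n+\mu K\bar x_{n+1}+\beta_2(y_n-\bar y_{n-1})\big),&\bar y_{n+1}&=y_{n+1}+\alpha_2(y_{n+1}-\bar y_n).
\end{aligned}$$
It is stationary with state $(x_n,\bar x_{n-1},y_n,\bar y_{n-1})$ and standard initial state $(x_0,x_0,y_0,y_0)$. Under the step-size rule of [21], Lemma 4.4(i) of that paper gives a nonincreasing merit function $S\ge\Phi$. Its proof works from any state, and $S=\Phi(x_0,y_0)$ at the standard one. Hence DiPGA is stable and safe under that rule.

We measure speed on the scalar test problems
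$$(Q_\sigma)\qquad g(x)=\tfrac{1+\sigma}2x^2,\qquad h(x)=\tfrac12x^2,\qquad x_0=y_0=1,\qquad \sigma>-1.$$
Write $x_n(\sigma)$ for the iterates, and put
$$\rho(\sigma):=\limsup_{n\to\infty}|x_n(\sigma)|^{1/n},\qquad \rho_\delta:=\sup_{\sigma\ge\delta}\rho(\sigma)\quad(\delta>0).$$
The coefficients of the method may depend on $\delta$. Since $(1,1)$ is critical for $(Q_0)$, we have $x_n(0)=1$. DCA gives $x_n=(1+\sigma)^{-n}$, so its rate is $\rho_\delta=1/(1+\delta)$.

## 4 Lower Bounds and their Analysis

### 4.1 Some preparations

We begin with stationary methods. On $(Q_\sigma)$ we have $y_n=v_n/(1+\mu)$. Eliminating $y_n$ gives
$$(1+\gamma+\gamma\sigma)x_{n+1}=a_1^Ts_n,\qquad s_{n+1}=\hat Ms_n+\hat ax_{n+1}, \tag{4.1}$$
where $\hat M,\hat a$ do not depend on $\sigma$. Substituting sequences proportional to $w^{-n}$ leads to the equation $\sigma=F(w)$, where
$$F(w):=\gamma^{-1}\big(wa_1^T(I-w\hat M)^{-1}\hat a-1-\gamma\big).$$
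This is a real rational function with $F(0)<-1$.

**Lemma 4.1.** *For a stationary method,*
$$\sum_{n\ge1}x_n(\sigma)w^n=\frac{w}{1-w}\cdot\frac{F(w)}{F(w)-\sigma}. \tag{4.2}$$
*If $\sigma>0$, every solution of $F(w)=\sigma$ satisfies $|w|\ge1/\rho(\sigma)$. If moreover $\rho(\sigma)<1$, then $F(1)=0$.*

*Proof.* Let $X_\sigma$ denote the series. Taking generating functions in (4.1) gives
$$(\sigma-F(w))X_\sigma(w)=\gamma^{-1}wa_1^T(I-w\hat M)^{-1}s_0.$$
The right side does not depend on $\sigma$, and $X_0=w/(1-w)$. This proves (4.2).

The radius of convergence is $1/\rho(\sigma)$. For $\sigma>0$, every solution of $F(w)=\sigma$ is a pole of (4.2). The point $w=1$ is also a pole unless $F(1)=0$. □

The next lemma contains the counterexample.

**Lemma 4.2.** *If a stationary method is stable and $F(1)=0$, then $F'(1)\ge1$.*

*Proof.* Suppose that $F'(1)<1$. Comparing derivatives at $1$, we can choose $w\in(0,1)$ such that $I-w\hat M$ is invertible and $\sigma:=F(w)$ satisfies
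$$1+\sigma>(1+w)^2/4. \tag{4.3}$$
Put $z=1/w$ and $s_0=(I-w\hat M)^{-1}\hat a$. By (4.1), the run from this state with the functions of $(Q_\sigma)$ is
$$s_n=z^ns_0,\qquad x_n=z^n,\qquad y_n=\kappa z^n\qquad(n\ge1)$$
for some real $\kappa$. It uses the subgradient $(1+\sigma)x_n$ of $g$ at $x_n$ and the subgradient $y_n$ of $h^*$ at $y_n$.

Let $q$ be the even convex function with $q(t)=t^2/2$ on $[0,1]$ and with slope $z^k$ on $(z^{k-1},z^k)$ for $k\ge1$. Then
$$z^k\in\partial q(z^k),\qquad q(z^k)=\frac12+\frac{z^{2k}-1}{1+w}.$$
Chords lie above a convex parabola, so $q(t)\ge t^2/(1+w)-1/2$ for all $t$.

Set $\tilde g=(1+\sigma)q$. Set $\tilde h^*(y)=\kappa^2q(y/\kappa)$ if $\kappa\ne0$, and $\tilde h^*(y)=y^2$ if $\kappa=0$. The conjugate $\tilde h$ is finite. The subgradients used above are retained, so the same unbounded run occurs for $(\tilde g,\tilde h)$. For a constant $C$,
$$\tilde\Phi(x,y)\ge\frac{(1+\sigma)x^2+y^2}{1+w}-xy-C,$$
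and the quadratic form is positive definite by (4.3). Thus $\tilde\Phi$ is coercive. It is locally semialgebraic and hence KL. This contradicts stability. □

We turn to safe methods. Take $h=\frac12\|\cdot\|^2$ and $y_0=x_0$. Then $P=g-\frac12\|\cdot\|^2$ and $\Phi(x,y)=P(x)+\frac12\|x-y\|^2$. Eliminating the $y_n$ gives
$$x_n=\operatorname{prox}_{\gamma_ng}\Big(\sum_{j<n}c_{nj}x_j\Big),\qquad \sum_{j<n}c_{nj}=1+\gamma_n,\qquad 1\le n\le N. \tag{4.4}$$
The second identity follows from $x_n(0)=1$.

We call (4.4) a *descent scheme* of length $N$ if $P(x_n)\le P(x_0)$ for all $n\le N$ and all $x_0$, whenever $g$ is finite, convex and semialgebraic and $P$ is coercive. A safe method yields a descent scheme of every length.

**Lemma 4.3.** *A descent scheme satisfies $|x_N(-\eta)|\le(1-2\eta)^{-N}$ for $0<\eta<1/2$.*

*Proof.* Let $1=t_0<t_1<\dots<t_k$ be the distinct values of $|x_n(-\eta)|$, $0\le n\le N$, that are at least one. Then $k\le N$, and we may assume $k\ge1$.

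Define an even convex function $\tilde g$ with $\tilde g(0)=0$ by
$$\tilde g'(t)=\begin{cases}(1-\eta)t,&0<t<1,\\(1-\eta)t_j,&t_{j-1}<t<t_j,\\2t,&t>t_k.\end{cases}$$
The first $N$ iterates are unchanged, and $\tilde P$ is coercive and semialgebraic. Hence, for each $i\le k$,
$$0\ge2\big(\tilde P(t_i)-\tilde P(1)\big)=\sum_{j=1}^i\big[(1-\eta)(t_j-t_{j-1})^2-\eta(t_j^2-t_{j-1}^2)\big].$$
By Abel summation, the full sum remains nonpositive when its terms are multiplied by the decreasing weights $1/(t_jt_{j-1})$. With $\ell_j=\log(t_j/t_{j-1})$, this reads
$$\sum_{j=1}^k\chi(\ell_j)\le0,\qquad \chi(\ell):=(1-2\eta)e^\ell+e^{-\ell}-2(1-\eta)=(e^\ell-1)(1-2\eta-e^{-\ell}).$$
The function $\chi$ is convex, so $\chi(k^{-1}\log t_k)\le0$. Therefore $t_k\le(1-2\eta)^{-k}$. □

Suppose that, for some $i<j\le N$, one has $x_j=x_i$ for every finite strongly convex $g$ and every $x_0$, in every dimension. Applying this to $g+\epsilon\|\cdot\|^2$ and letting $\epsilon\downarrow0$ gives the same identity for every finite convex $g$. We may then delete step $j$ and use $x_i$ in its place; if $j=N$, we stop at step $i$. The result is a shorter descent scheme with the same final point. A scheme without such a pair is called *irredundant*.

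Define the lower triangular $N\times N$ matrix $T$ by
$$(Tx)_n=(1+\gamma_n^{-1})x_n-\gamma_n^{-1}\sum_{1\le j<n}c_{nj}x_j.$$
With $\hat x_j=x_j-x_0$, the iteration (4.4) is equivalent to
$$x_n-(T\hat x)_n\in\partial g(x_n). \tag{4.5}$$

**Lemma 4.4.** *For an irredundant descent scheme of length $N\ge1$, there is a nonnegative unit flow $(\Lambda_{ij})$ from $0$ to $N$ on $\{0,\dots,N\}$, with no edge entering $0$, such that*
$$E(x):=\frac12\sum_{i,j}\Lambda_{ij}(x_j-x_i)^2\le\sum_{i,j}\Lambda_{ij}(Tx)_j(x_j-x_i) \tag{4.6}$$
*for all $x\in\mathbb R^N$, with the convention $x_0=0$.*

*Proof.* Take vectors $x_0=0,x_1,\dots,x_N$ and numbers $P_0,\dots,P_N$. For $j\ge1$ and $i\ne j$, put
$$\Delta_{ij}=P_i-P_j-\langle(Tx)_j,x_j-x_i\rangle+\tfrac12\|x_j-x_i\|^2.$$
Suppose that all $\Delta_{ij}\ge0$. Let $\mathcal B$ be a closed ball containing all the $x_i$, and define
$$g(x)=\max_{j\ge1}\Big\{P_j+\tfrac12\|x_j\|^2+\langle x_j-(Tx)_j,\,x-x_j\rangle\Big\}+\operatorname{dist}(x,\mathcal B)^2,$$
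where the vectors $(Tx)_j$ are the fixed ones above. Then $P$ is coercive and semialgebraic, $P(x_j)=P_j$ for $j\ge1$, $P(0)\le P_0$, and (4.5) holds. The descent property gives $P_N\le P_0$.

The $\Delta_{ij}$ are linear in the numbers $P_i$ and the Gram matrix $\Gamma\succeq0$ of $x_1,\dots,x_N$. Thus the convex problem of maximizing $P_N-P_0$ subject to $\Delta_{ij}\ge0$ has value zero.

This problem satisfies Slater's condition. Indeed, each pair of indices has distinct iterates for some strongly convex instance. For the direct sum of these instances, all iterates are distinct. The vectors $\hat x_i$ and values $P(x_i)$ of this run make every $\Delta_{ij}$ positive, by strong convexity and (4.5).

Consequently there are multipliers $\Lambda_{ij}\ge0$ such that $P_N-P_0+\sum\Lambda_{ij}\Delta_{ij}\le0$ for all $\Gamma\succeq0$ and all $P_i$. The coefficient of each $P_i$ must vanish, which says that $\Lambda$ is a unit flow from $0$ to $N$. Taking $\Gamma=xx^T$ gives (4.6). □

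The following lemma shows that $x_N(\sigma)$ cannot have many zeros near the origin.

**Lemma 4.5.** *For a descent scheme of length $N$, there are $m\le N$, $\xi_j\in\mathbb C$ and $c_j\in(0,1)$ such that*
$$x_N(\sigma)=\prod_{j=1}^m\frac{1+\sigma\xi_j}{1+\sigma c_j},\qquad \prod_{j=1}^m(1+t^2|\xi_j|^2)\le(1+4N^2t^2)^2e^{2Nt}\quad(t>0). \tag{4.7}$$

*Proof.* The bound increases with $N$ and is trivial for length zero. We may therefore assume that the scheme is irredundant and $N\ge1$.

On $(Q_\sigma)$, relation (4.5) gives $\hat x=-\sigma(T+\sigma I)^{-1}\mathbf 1$. The rank-one determinant formula yields
$$x_N(\sigma)=\frac{\det(I+\sigma V)}{\det(I+\sigma T^{-1})},\qquad V:=T^{-1}(I-\mathbf 1e_N^T). \tag{4.8}$$
For $x,y\in\mathbb R^N$, with $x_0=y_0=0$, put
$$b(x,y)=\sum_{i,j}\Lambda_{ij}(x_j-x_N)(y_j-y_i).$$
We claim that
$$E(Vx)\le b(x,Vx),\qquad |b(x,y)|\le2N\sqrt{E(x)E(y)}. \tag{4.9}$$

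The first inequality is (4.6) applied to $Vx$. For the second, decompose $\Lambda$ into weighted simple paths from $0$ to $N$ and simple cycles. Each has at most $N$ edges. On a path, $|x_j-x_N|$ is at most the sum of the absolute increments of $x$. On a cycle the increments of $y$ sum to zero, so $x_N$ can be replaced by the value of $x$ at a vertex of the cycle, and the same estimate applies. Each path or cycle therefore contributes at most its weight times $N$ times the product of the Euclidean norms of the two increment vectors. Cauchy-Schwarz completes the proof of (4.9).

Let $\mathcal N=\{x:E(x)=0\}$. By (4.9), this subspace is invariant under $V$. Since the flow joins $0$ to $N$, we have $x_N=0$ on $\mathcal N$, and so $V=T^{-1}$ there. The corresponding factors in (4.8) cancel. This gives the product formula in (4.7). The $\xi_j$ are the eigenvalues of the operator $\bar V$ induced on $H=\mathbb R^N/\mathcal N$, and the $c_j$ are among the numbers $\gamma_n/(1+\gamma_n)$.

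Give $H$ the Euclidean norm $\sqrt E$, and write $b(x,y)=\langle Bx,y\rangle$. By (4.9), $\|B\|\le2N$ and $\|\bar Vx\|\le\|Bx\|$. Hence $s_j(\bar V)\le s_j(B)$. Let $B_0$ be the compression of $B$ to the hyperplane $H_0=\{x_N=0\}$. Lemma 2.3 gives
$$\prod_j(1+t^2|\xi_j|^2)\le(1+4N^2t^2)^2\det(I+t^2B_0^*B_0). \tag{4.10}$$

It remains to estimate this determinant. Choose as roots $0$, $N$, and one vertex from every other connected component of the support of $\Lambda$, including isolated vertices. Identify $H_0$ with the vectors vanishing at the roots, and let $k\le N$ be its dimension. On these vectors $b(x,y)=x^TLy$, where
$$L_{jj}=\sum_i\Lambda_{ij},\qquad L_{ji}=-\Lambda_{ij}\quad(i\ne j).$$
Inflow equals outflow at each non-root, so $b(x,x)=E(x)$ on $H_0$. Thus $B_0=I+A$ with $A$ skew-adjoint, and
$$\det(I+\tau A)=\frac{\det\big((1+\tau)L+(1-\tau)L^T\big)}{\det(L+L^T)},\qquad 0\le\tau\le1.$$
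Again by flow conservation, the matrix in the numerator is that of Lemma 2.4, with weights
$$0\le\omega_{ji}(\tau)=(1+\tau)\Lambda_{ij}+(1-\tau)\Lambda_{ji}\le(1+\tau)\omega_{ji}(0).$$
Comparing the forest expansions term by term gives $0<\det(I+\tau A)\le(1+\tau)^k$. For $\tau=t/\sqrt{1+t^2}$, we obtain
$$\det(I+t^2B_0^*B_0)=(1+t^2)^k\det(I+\tau A)^2\le\big(t+\sqrt{1+t^2}\big)^{2k}\le e^{2Nt}.$$
Together with (4.10), this proves (4.7). □

### 4.2 The lower bounds

We can now establish the two main results.

**Theorem 4.6.** *Every stable stationary method satisfies*
$$\rho_\delta\ge\frac1{2\delta+\sqrt{1+4\delta^2}}>1-2\delta\qquad\text{for all }\delta>0. \tag{4.11}$$
*Moreover, each fixed such method satisfies $\rho(\sigma)\ge1-\sigma-O(\sigma^2)$ as $\sigma\downarrow0$.*

*Proof.* We may assume that $\rho(\sigma)<1$ for some $\sigma>0$. Lemmas 4.1 and 4.2 then give $F(1)=0$ and $F'(1)\ge1$.

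Suppose that $\rho_\delta<1$, and let $1<R<1/\rho_\delta$. By Lemma 4.1, $F$ omits $[\delta,\infty)$ on $|w|<R$. It has no pole there, because it would take all large values near a pole. Hence $f=\sqrt{1-F/\delta}$ is holomorphic with positive real part on this disc, and $f(1)=1$. Lemma 2.2 gives
$$\frac1{2\delta}\le\frac{F'(1)}{2\delta}=|f'(1)|\le\frac{2}{R-R^{-1}}.$$
Thus $R\le2\delta+\sqrt{1+4\delta^2}$, which proves (4.11).

For small $\sigma>0$, the equation $F(w)=\sigma$ has a solution $w=1+\sigma/F'(1)+O(\sigma^2)$. The last assertion follows from Lemma 4.1. □

The last assertion shows that even a speed-up of two requires tuning the method to $\delta$.

**Theorem 4.7.** *Let $0<\delta\le1/10$ and $N\ge1$. Every safe preset method, and more generally every descent scheme of length $N$, satisfies*
$$\max_{\delta\le\sigma\le\sqrt2\delta}|x_N(\sigma)|\ge\frac{e^{-12\delta N}}{(1+8\delta^2N^2)^6}\ge e^{-29\delta N}. \tag{4.12}$$
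*In particular, achieving $|x_N(\sigma)|\le\varepsilon$ on this interval requires $N\ge\log(1/\varepsilon)/(29\delta)$.*

*Proof.* Let $\tau=(3+\cos\theta)/4\in[1/2,1]$, and let $\mathbb E$ denote the mean over $\theta\in[0,\pi]$. Put $f(v)=\mathbb E\log|1-v\tau|$. We claim that
$$f(v)\ge-3\log(1+v)\qquad(v\ge0). \tag{4.13}$$
Jensen's formula gives $\mathbb E\log|c-\cos\theta|\ge-\log2$ for every real $c$. Hence $f(v)\ge\log(v/8)$, which proves (4.13) for $v\ge1$. On $[0,1]$, the function $f$ is concave with $f(0)=0$. There we have $f(v)\ge-v\log8\ge-3\log(1+v)$.

Now put $t=\sqrt2\delta$ and $\sigma=t\sqrt\tau\in[\delta,\sqrt2\delta]$. By Lemma 4.5,
$$|x_N(\sigma)x_N(-\sigma)|=\prod_j\frac{|1-\sigma^2\xi_j^2|}{1-\sigma^2c_j^2}\ge\prod_j\big|1-\tau t^2|\xi_j|^2\big|.$$
Using (4.13) and (4.7), we obtain
$$\mathbb E\log|x_N(\sigma)x_N(-\sigma)|\ge-6\log(1+8\delta^2N^2)-6\sqrt2\,\delta N.$$
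Lemma 4.3 and $\delta\le1/10$ give
$$\log|x_N(-\sigma)|\le-N\log(1-2\sqrt2\delta)\le3.4\,\delta N.$$
Since $6\sqrt2+3.4<12$, the first inequality in (4.12) follows. The second follows from $\log(1+u^2)\le u$ for $u\ge0$. □

**Remark 4.8.** In Theorem 4.7 the coefficients may depend on both $\delta$ and $N$. Since $h$ is a fixed quadratic throughout, any number of evaluations of $\operatorname{prox}_{\mu h^*}$ may be made per iteration. Only the evaluations of $\operatorname{prox}_{\gamma g}$ are counted.

The theorem also has a consequence for smooth nonconvex optimization.

**Corollary 4.9.** *Consider a method $u_n=u_0-\sum_{k<n}h_{nk}\nabla f(u_k)$ with fixed real coefficients. Suppose that $f(u_n)\le f(u_0)$ for all $n$, all $u_0$ and all $f$ that are bounded below and have a $2$-Lipschitz gradient, in every dimension. For $0<\delta\le1/10$ and every $N$, there is $\lambda\in[\delta/2,2\delta]$ such that the run on $\lambda u^2/2$ from $u_0=1$ has $|u_N|\ge e^{-29\delta(N+1)}$.*

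*Proof.* For coercive $P=g-\frac12\|\cdot\|^2$, put $f(u)=\min_x\{P(x)+\|x-u\|^2\}$. This function is bounded below. The minimizer is $\operatorname{prox}_g(2u)$, and $\nabla f(u)=2u-2\operatorname{prox}_g(2u)$. This gradient is $2$-Lipschitz because $2\operatorname{prox}_g-I$ is nonexpansive.

Set $x_0=u_0$ and $x_{n+1}=\operatorname{prox}_g(2u_n)$. By induction, $u_n$ is a fixed affine combination of $x_0,\dots,x_n$. Moreover,
$$P(x_{n+1})\le f(u_n)\le f(u_0)\le P(x_0).$$
We have thus obtained a descent scheme. On $(Q_\sigma)$, $f(u)=\lambda u^2/2$ with $\lambda=2\sigma/(2+\sigma)$, and $|x_{N+1}|\le|u_N|$ for $\sigma>0$. Theorem 4.7 completes the proof. □

## 5 Application to DiPGA

### 5.1 A convergent family of methods

Let $Z$ be a real rational function without poles in $|w|\le1$, with $\operatorname{Re}Z>L_1/2$ on $|w|=1$. We take $L_1=0$ when $\varphi=0$. Represent $Z$ as in Lemma 2.5, and note that $\zeta=Z(0)>0$ by the mean value property.

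**Algorithm 1: Filtered double-proximal gradient algorithm.**

Step 1. Choose $(x_0,y_0)$ and $\mu>0$. Set $\gamma=1/\zeta$ and $\xi_0=0$.

Step 2. For $n\ge1$, compute
$$\begin{aligned}
x_n&=\operatorname{prox}_{\gamma g}\big(x_{n-1}+\gamma K^*y_{n-1}-\gamma\nabla\varphi(x_{n-1})-\gamma c^T\xi_{n-1}\big),\\
y_n&=\operatorname{prox}_{\mu h^*}(y_{n-1}+\mu Kx_n),\\
\xi_n&=A\xi_{n-1}+b(x_n-x_{n-1}).
\end{aligned}$$

For $Z(w)=(1-\beta_1w)/\gamma$, this is DiPGA with $\alpha_1=\alpha_2=\beta_2=0$. The condition on $Z$ then reads $\gamma L_1<2(1-\beta_1)$. The convergence proof follows the usual pattern [6, 15, 21].

**Proposition 5.1.** *Algorithm 1 is stable and safe. If $\Phi$ is a coercive KL function, then $\{(x_n,y_n)\}$ has finite length and converges to a critical point of $\Phi$.*

*Proof.* Put $d_n=x_n-x_{n-1}$ and $p_n=c^T\xi_{n-1}+\zeta d_n$. The optimality conditions are
$$K^*y_{n-1}-\nabla\varphi(x_{n-1})-p_n\in\partial g(x_n),\qquad Kx_n-\mu^{-1}(y_n-y_{n-1})\in\partial h^*(y_n). \tag{5.1}$$
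Write $\Phi_n=\Phi(x_n,y_n)$. Convexity and the descent lemma give
$$\Phi_n\le\Phi_{n-1}-\langle p_n,d_n\rangle+\tfrac{L_1}2\|d_n\|^2-\mu^{-1}\|y_n-y_{n-1}\|^2.$$
Apply Lemma 2.5 coordinatewise with $\ell=L_1/2$, and set
$$S_n=\Phi_n+W(\xi_n),\qquad G_n=\|\xi_{n-1}\|+\|d_n\|+\|y_n-y_{n-1}\|.$$
There are $\epsilon,C>0$ such that, from any initial state,
$$S_n\le S_{n-1}-\epsilon G_n^2,\qquad \operatorname{dist}(0,\partial\Phi(x_n,y_n))\le CG_n,\qquad W(\xi_n)\le C^2G_n^2.$$
Since $S_1$ is finite, the first inequality proves stability. Since $S_0=\Phi_0$ at the standard state, it also proves safety.

Let $\Phi$ be coercive and KL. Then $S_n\downarrow S^*$, $G_n\to0$ and $\Phi_n\to S^*$. The subgradients in (5.1) are bounded. By the subgradient inequality and lower semicontinuity, $g(x_n)$ and $h^*(y_n)$ converge to the values at the limit along every convergent subsequence. Hence all cluster points are critical and have value $S^*$.

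Put $r_n=S_n-S^*$. If some $r_n=0$, the iterates are eventually constant. Otherwise, for each $n$, either $\Phi_n-S^*\ge r_n/2$ or $W(\xi_n)\ge r_n/2$. With $\vartheta$ from Lemma 2.1, the concave function $\psi(r)=2\vartheta(r/2)+2\sqrt{2r}$ satisfies $C\psi'(r_n)G_n\ge1$ for large $n$ in both cases. Therefore
$$G_{n+1}^2\le\frac C\epsilon G_n\big(\psi(r_n)-\psi(r_{n+1})\big),\qquad\text{so}\qquad 2G_{n+1}\le G_n+\frac C\epsilon\big(\psi(r_n)-\psi(r_{n+1})\big).$$
Summation gives $\sum_nG_n<\infty$. □

### 5.2 Sharpness of the bounds

**Theorem 5.2.** *Let $\varphi=0$ and $\delta,\varepsilon>0$.*

(i) *Take DiPGA with $\alpha_1=\alpha_2=\beta_2=0$ and $\gamma=4\delta$. If $\beta_1<1$ is close enough to $1$ and $\mu$ is large enough, then*
$$\rho_\delta\le\frac1{1+2\delta}+\varepsilon.$$

(ii) *If $\delta\ge1/2$, some instance of Algorithm 1 satisfies*
$$\rho_\delta\le\frac1{2\delta+\sqrt{1+4\delta^2}}+\varepsilon.$$

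*Both methods have all the properties in Proposition 5.1.*

*Proof.* Substituting geometric sequences into (5.1) on $(Q_\sigma)$ gives
$$F(w)=-(1-w)\Big(\frac{1+\mu}{1+\mu-w}+Z(w)\Big).$$
We use the following observation. Suppose that such functions converge locally uniformly on $|w|<R_0$, where $R_0>1$, to a holomorphic function $F_\infty$ omitting $[\delta,\infty)$. Fix $1<R<R_0$. By compactness, they eventually omit $[\delta,\infty)$ on $|w|\le R$. Since $F(1)=0$, formula (4.2) then gives $\rho_\delta\le1/R$.

(i) As $\beta_1\uparrow1$ and $\mu\to\infty$, the limit is
$$F_\infty(w)=w-1-\frac{(w-1)^2}{4\delta}=\delta-\frac{(w-1-2\delta)^2}{4\delta}.$$
Its value lies in $[\delta,\infty)$ only if $\operatorname{Re}w=1+2\delta$. Thus we may take $R_0=1+2\delta$.

(ii) Put $r=\sqrt{1+4\delta^2}-2\delta\le\sqrt2-1$ and $k=r(1-r)$, and define
$$Z_0(w)=\frac{r(1-w)(2+kw)}{(1-r)(1+rw)^2}.$$
For $w=e^{i\theta}$, expansion gives
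$$\operatorname{Re}\big[(1-w)(2+kw)(1+r\bar w)^2\big]=(1-\cos\theta)\big[(1-r)^2(2-k)-2r(3r-1)(1+\cos\theta)\big].$$
For $r\le\sqrt2-1$, the first term in the last bracket exceeds $1/2$, while the subtracted term is less than $1/2$. Hence $\operatorname{Re}Z_0\ge0$ on the unit circle, and $Z=Z_0+\eta$ is allowed for every $\eta>0$.

Let $\eta\downarrow0$ and $\mu\to\infty$. Using $4\delta=r^{-1}-r$, we find
$$F_\infty(w)=-(1-w)(1+Z_0(w))=\delta-\delta\Big(\frac{1+r}{1-r}\cdot\frac{1-rw}{1+rw}\Big)^2.$$
The expression being squared has positive real part for $|w|<1/r$. Thus we may take $R_0=1/r$. □

Part (i) also shows that the order in Theorem 4.7 is attained by a safe method, at the level of asymptotic rates.

**Remark 5.3.** Stability and safety cannot be dropped from the lower bounds. Take DiPGA with all four inertial parameters equal to $\alpha=(\sqrt{1+\delta}-\sqrt\delta)^2$, and let $\gamma,\mu\to\infty$. Then
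$$F_\infty(w)=\frac{(1+\alpha)^2w}{(1+\alpha w)^2}-1,$$
which omits $[\delta,\infty)$ on $|w|<1/\alpha$. By the observation above, $\rho_\delta\le\alpha+\varepsilon$ for large steps, and $\alpha=1-2\sqrt\delta+O(\delta)$. This is the classical acceleration by successive over-relaxation [23]. DiPGA can therefore accelerate on the quadratics. However, every tuning that violates (4.11) has an unbounded run, from some state, on a one-dimensional coercive KL problem.

## 6 Conclusions

The global guarantees of DiPGA already limit its speed on scalar quadratics, and the same limit holds for its extensions with more inertial terms. Among stable stationary methods, the best rate on the test family is $1-2\delta+O(\delta^2)$, compared with $1-\delta+O(\delta^2)$ for DCA. For $\delta\ge1/2$ the optimal rate is exactly the bound (4.11). Safe methods with arbitrary preset coefficients gain at most a constant factor for small $\delta$; we have not determined the best constant for this larger class. The bounds do not cover randomized methods or coefficients chosen from the observed run, such as the line search of [2].

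## References

[1] H. Abbaszadehpeivasti, E. de Klerk and M. Zamani, On the rate of convergence of the difference-of-convex algorithm (DCA), *J. Optim. Theory Appl.* 202 (2024) 475–496.

[2] F.J. Aragón Artacho, R.M.T. Fleming and P.T. Vuong, Accelerating the DC algorithm for smooth functions, *Math. Program.* 169 (2018) 95–118.

[3] Y. Arjevani and O. Shamir, On the iteration complexity of oblivious first-order optimization algorithms, arXiv:1605.03529.

[4] S. Banert and R.I. Boţ, A general double-proximal gradient algorithm for d.c. programming, *Math. Program.* 178 (2019) 301–326.

[5] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[6] J. Bolte, S. Sabach and M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, *Math. Program.* 146 (2014) 459–494.

[7] S. Chaiken, A combinatorial proof of the all minors matrix tree theorem, *SIAM J. Algebraic Discrete Methods* 3 (1982) 319–329.

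[8] S. Chewi, S. Bubeck and A. Salim, On the complexity of finding stationary points of smooth functions in one dimension, arXiv:2209.07513.

[9] Y. Drori and M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, *Math. Program.* 145 (2014) 451–482.

[10] X. Gao, X.J. Cai and D.R. Han, A Gauss-Seidel type inertial proximal alternating linearized minimization for a class of nonconvex optimization problems, *J. Global Optim.* 76 (2020) 863–887.

[11] B. Goujaud, A. Taylor and A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

[12] M. Hernanz, The optimal rate constant of heavy-ball momentum on smooth strongly convex functions, arXiv:2611.12310.

[13] L. Lessard and P. Seiler, Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate, arXiv:1904.09046.

[14] P.E. Maingé and A. Moudafi, Convergence of new inertial proximal methods for DC programming, *SIAM J. Optim.* 19 (2008) 397–413.

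[15] T. Pock and S. Sabach, Inertial proximal alternating linearized minimization (iPALM) for nonconvex and nonsmooth problems, *SIAM J. Imaging Sci.* 9 (2016) 1756–1787.

[16] A. Rantzer, On the Kalman-Yakubovich-Popov lemma, *Systems Control Lett.* 28 (1996) 7–10.

[17] T. Rotaru, P. Patrinos and F. Glineur, Tight analysis of difference-of-convex algorithm (DCA) improves convergence rates for proximal gradient descent, arXiv:2503.04486.

[18] P.D. Tao and L.T.H. An, Convex analysis approach to D.C. programming: theory, algorithms and applications, *Acta Math. Vietnam.* 22 (1997) 289–355.

[19] A.B. Taylor, J.M. Hendrickx and F. Glineur, Exact worst-case performance of first-order methods for composite convex optimization, *SIAM J. Optim.* 27 (2017) 1283–1313.

[20] V. Ugrinovskii, I.R. Petersen and I. Shames, A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions, *Automatica* 155 (2023) 111129.

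[21] T. Wang, X. Cai, Y. Song and X. Gao, Double-inertial proximal gradient algorithm for difference-of-convex programming, *Pacific J. Optim.* 18 (2022) 415–437.

[22] W. Wu, J. Chen, M.R. Jovanović and T.T. Georgiou, Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm, arXiv:2409.19882.

[23] D. Young, Iterative methods for solving partial difference equations of elliptic type, *Trans. Amer. Math. Soc.* 76 (1954) 92–111.
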